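# On the Role of Precision in the Depth of Multiplicative RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacking layers makes second-order recurrent networks (2RNNs) more expressive even without activation functions, because it raises the degree of the polynomials they compute. We ask when this gain survives on token sequences, and show that the answer is governed by the number of bits in the exact outputs. If the outputs on sequences of length $T$ have $o(T)$ bits, a network of any depth, with any real weights, is equivalent at all lengths to a single layer, that is, to a weighted automaton. At a finite length, the $b$-bit outputs of a network with dyadic weights can be reproduced by one layer of width $O((b/\log b)^N)$, where $N$ counts the hidden units below the top layer. This bound is tight. With $O(T\log T)$ bits, every level of the depth hierarchy is strict, the minimal depth is undecidable, and the width needed to remove one layer is not bounded by any computable function.

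| Bits per output | Effect of depth in linear 2RNNs |
|---|---|
| $o(T)$ | One layer always suffices (Theorem 1) |
| $b$, at a finite length | One layer needs width $\Theta((b/\log b)^N)$ in the worst case (Theorem 2) |
| $O(T\log T)$ | Strict hierarchy and uncomputable savings (Theorem 3) |

*Table 1: Overview of the results.*

## 1 Introduction

A feedforward network without activations gains nothing from depth, since its layers can be multiplied out. Lizaire et al. (2026) showed that recurrent networks behave differently. In a linear RNN, layers add memory and can save parameters, although one layer of width $nL$ still simulates $L$ layers of width $n$. In a linear 2RNN, whose layers multiply their state by their input, each layer raises the degree of the output. On real-valued inputs, no width compensates for this.

Language modeling and state tracking use a finite set of tokens. There the degree argument no longer applies: one sufficiently wide layer computes any function of a bounded number of tokens. Two basic questions therefore remain. When does a multiplicative RNN need its depth? When it does not, how much width does that depth save?

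In this work, we relate both questions to precision. First, we prove that depth is never needed when the outputs have sublinearly many bits. This covers exact labels, counts and all other outputs of logarithmic precision. Nothing is assumed about the precision of the weights or the hidden states, and the result holds for every recurrent architecture with polynomial updates.

Second, we determine the worst-case cost of removing depth at a given precision. Our upper bound is independent of the sequence length.

Third, we show that the first result fails as strongly as possible once the outputs have $O(T\log T)$ bits. Every layer can then be necessary. No algorithm can tell whether a network needs all of its layers or only one.

Our contributions are the following:

- At sublinear precision, every polynomial RNN is equivalent to a one-layer linear 2RNN (Theorem 1).
- We give matching upper and lower bounds on the width that replaces depth at precision $b$ (Theorem 2).
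- At precision $O(T\log T)$, minimal depth is undecidable and the savings from one layer exceed every computable bound (Theorem 3 and Corollary 1). In particular, it is undecidable whether a polynomial automaton is equivalent to a weighted automaton.
- At sublinear precision, multiplicative interactions cannot replace depth-wise activations, even for recognizing a language (Corollary 2).

**Related work.** One-layer linear 2RNNs on tokens are weighted automata (Rabusseau et al., 2019). Levine et al. (2018) showed that a second multiplicative layer lets the separation rank grow with the sequence length. Theorem 2 shows that such growth must be paid for in output bits. With nonlinear maps between layers, depth has been studied through communication complexity (Zubić et al., 2026) and Lie algebras (Heo et al., 2026). The influence of precision on recurrent models is studied by Weiss et al. (2018) and Merrill et al. (2026).

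Deep linear 2RNNs are special cases of polynomial automata. Benedikt et al. (2017) proved that equivalence of these automata is decidable and Ackermann-hard. We use their idea of enforcing counter guards by multiplication, together with the budget construction of Dufourd et al. (1998) for reset nets. Hrushovski et al. (2023) used reset nets to show that strongest polynomial invariants are uncomputable. Their result concerns the reachable states of a given program, whereas Theorem 3 concerns all networks computing a given function, at each smaller depth. The passage from undecidability to uncomputable savings follows Hartmanis (1980).

Theorem 1 is in the spirit of the theorem of Hall (1971) and Ruzsa (1971) that slowly growing congruence-preserving sequences are polynomials. Its divisibility estimate adapts an argument of Poonen (2014) to several noncommuting maps that need not be invertible. Related ideas include noncommutative Mahler expansions (Pin and Silva, 2014) and the modular periodicity of polynomial recurrences (Cadilhac et al., 2020). Theorem 2 applies the determinant method (Bombieri and Pila, 1989; Heath-Brown, 2002; Salberger, 2023) to Hankel matrices. To our knowledge, all three theorems are new.

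## 2 Preliminaries

**Notation.** The alphabet $\Sigma$ is finite, $\Sigma^*$ is the set of words, and $|w|$ is the length of $w$. We write $[m]=\{1,\dots,m\}$. A number is *dyadic* if it lies in $\mathbb Z[1/2]$, as all finite floating-point numbers do. The *weights* of a model include its initial state and its readout.

**Models.** We use the 2RNNs of Lizaire et al. (2026), with identity activations and one-hot inputs.

**Definition 1 (Linear 2RNN).** A linear 2RNN of depth $L$ reads a word $a_1\cdots a_T$ by setting $\mathbf h_t^{(0)}$ to the one-hot encoding of $a_t$ and computing, for $l\in[L]$,

$$
\mathbf h_t^{(l)}=\boldsymbol{\mathcal A}^{(l)}\times_1\mathbf h_{t-1}^{(l)}\times_2\mathbf h_t^{(l-1)}+\mathbf V^{(l)}\mathbf h_{t-1}^{(l)}+\mathbf U^{(l)}\mathbf h_t^{(l-1)}+\mathbf b^{(l)}.
$$

The first term is an arbitrary bilinear map. The output is a linear form in $\mathbf h_T^{(L)}$. The *width* is the largest dimension of a layer.

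A *weighted automaton* with $r$ states computes $\boldsymbol\omega^\top\mathbf A_{a_T}\cdots\mathbf A_{a_1}\boldsymbol\alpha$, where the $\mathbf A_a$ are $r\times r$ matrices. It is a one-layer linear 2RNN of width $r$. Conversely, a one-layer network of width $n$ is a weighted automaton with $n+1$ states.

**Definition 2 (Polynomial RNN).** A polynomial RNN, or polynomial automaton, consists of an initial state $\mathbf h_0\in\mathbb R^d$, polynomial maps $F_a:\mathbb R^d\to\mathbb R^d$ for $a\in\Sigma$, and a polynomial readout $P$. It computes

$$
f(w)=P(F_w(\mathbf h_0)),\qquad F_{a_1\cdots a_T}=F_{a_T}\circ\cdots\circ F_{a_1}.
$$

Concatenating its layers turns a linear 2RNN into a polynomial RNN. Definition 2 also allows token embeddings, skip connections, polynomial gates and feedback from higher to lower layers.

## 3 Theoretical Results

We attach two measures to a function on words. Neither depends on a particular network that computes it.

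**Definition 3.** Let $\mathcal H(n,L)$ be the set of functions $\Sigma^*\to\mathbb R$ computed by linear 2RNNs of depth $L$ and width at most $n$, with real weights. The *depth* of $f$ is the least $L$ such that $f\in\mathcal H(n,L)$ for some $n$. If $f$ is rational-valued, its *precision* is

$$
\operatorname{prec}_f(T)=\max_{|w|\le T}\ \log_2\max(|p_w|,q_w),
$$

where $f(w)=p_w/q_w$ in lowest terms and $q_w>0$.

The classes $\mathcal H(n,L)$ increase with $L$, since a layer can copy its input. Arithmetic is exact throughout. Rounding would be a non-polynomial activation, and our results do not cover it.

### 3.1 Role of Depth at Sublinear Precision: One Layer Suffices

**Theorem 1.** *Let $f:\Sigma^*\to\mathbb Q$ be computed by a polynomial RNN with real weights, for instance a linear 2RNN of any depth. If $\operatorname{prec}_f(T)=o(T)$, then $f$ is computed by a one-layer linear 2RNN with rational weights. Moreover, $\operatorname{prec}_f(T)=O(\log T)$.*

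The hypothesis restricts only the outputs. Hidden states may be transcendental or doubly exponentially large, and may cancel in the readout. Even so, one fixed weighted automaton gives the same outputs on words of every length. The theorem also yields a gap: no polynomial RNN has precision $\Theta(\log^2T)$ or $\Theta(\sqrt T)$.

**Sketch of proof.** Modulo the square of a suitable prime $q\ge3$, the network is a finite automaton. Hence every word $u$ of some fixed length acts like a shorter word $\bar u$. We show that taking $m$ successive differences of the form $u-\bar u$ makes the output divisible by $q^m$. After clearing denominators, the same quantity is an integer of size at most $2^{m+o(m)}$, so it vanishes for large $m$. The finitely many differences of lower order become the states of a weighted automaton. See Appendix A.2.

### 3.2 Role of Depth at Finite Length: Trading Bits for Width

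Theorem 1 is asymptotic. The next result applies at every length, with a constant that does not depend on the weights.

**Theorem 2.** *There is an absolute constant $C$ with the following properties.*

*(i) Let $f$ be computed by a linear 2RNN with dyadic weights, $n$ units in its top layer, and $N\ge1$ units in its other layers combined. Suppose that $\operatorname{prec}_f(2T)\le b$ for an integer $b\ge\max\{2,\log_2(n+1)\}$. Then a one-layer linear 2RNN of width at most*

$$
(n+1)\left(C\Big(N+\frac b{\log b}\Big)\right)^{N}
$$

*agrees with $f$ on all words of length at most $T$.*

*(ii) For every $N$, there is such a network with two layers, $n=1$ and weights in $\{0,1\}$ for which the following holds. For every sufficiently large $b$, there is a $T$ with $\operatorname{prec}_f(2T)\le b$ at which one layer needs width at least $\big(b/(CN\log b)\big)^N$.*

For fixed $N$ and $n$, the worst-case width is therefore $\Theta((b/\log b)^N)$. Two layers already attain it. In this sense, spreading the same units over more layers gives no further advantage over a shallow network at a given precision.

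**Sketch of proof.** The required width is controlled by the rank of the Hankel matrix $(f(uv))_{u,v}$. For each odd prime $p$, we group prefixes by their lower-layer state modulo $p$ and take a Taylor expansion in each group. This makes large minors divisible by a high power of $p$. The product of these powers over all primes exceeds Hadamard's bound, so the minors vanish. The lower bound comes from Vandermonde matrices. See Appendix A.3.

### 3.3 Role of Depth at Quasilinear Precision: Uncomputable Savings

We now allow slightly more than linear precision.

**Theorem 3.** *Let $L\ge2$ and $|\Sigma|=2$. From a two-counter machine $M$, one can compute a linear 2RNN of depth $L$ with weights in $\{-1,0,1\}$ whose function $f_M$ is integer-valued, has precision $O(T\log T)$, and satisfies*

$$
\operatorname{depth}(f_M)=\begin{cases}1&\text{if }M\text{ halts},\\ L&\text{otherwise.}\end{cases}
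$$

**Sketch of proof.** The input describes a run of a machine that simulates $M$ under a budget. The first layer maintains the counters, and the top layer multiplies together guards that vanish on illegal steps. The budget stays bounded exactly when $M$ halts. In that case, one layer can store all legal configurations.

Otherwise, arbitrarily long countdowns are possible, and the layers form iterated products of the countdown values. A shallower network that reproduces infinitely many integer countdowns must also have a state that reproduces a countdown from a non-integer. That countdown never reaches zero, and its output grows too fast for $L-1$ layers. See Appendix A.4.

**Corollary 1.** *Fix $L\ge2$ and a two-letter alphabet.*

*(a) Some function of precision $O(T\log T)$ has depth exactly $L$.*

*(b) Given an $L$-layer network with weights in $\{-1,0,1\}$ whose function has depth either $1$ or $L$, it is undecidable which case holds.*

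*(c) For every computable $\varphi:\mathbb N\to\mathbb N$, there are infinitely many $n$ for which an $L$-layer network of width $n$, with weights in $\{-1,0,1\}$, computes a function that has depth $1$ but does not belong to $\mathcal H(\varphi(n),L-1)$.*

Part (c) concerns functions that a single layer *can* compute. For linear first-order RNNs, removing all depth multiplies the width by at most $L$. With multiplicative interactions, removing just one layer has no computable cost bound, even if the shallower network may use arbitrary real weights.

### 3.4 Activations and Multiplicative Interactions: A Converse Separation

Lizaire et al. (2026) ask whether activations applied between layers can replace multiplicative interactions. Theorem 1 settles the opposite question at sublinear precision. A network *recognizes* the language $\{w:f(w)>0\}$.

**Corollary 2.** *There is a language that is recognized by a two-layer first-order RNN with ReLU applied only in depth and integer states of $O(\log T)$ bits, but by no polynomial RNN of precision $o(T)$. A two-layer linear 2RNN of precision $O(T\log T)$ recognizes it.*

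Here the multiplicative network is free to choose its output values, provided their signs are correct. Replacing the activations still costs exponentially more bits. The proof is in Appendix A.6.

## 4 Conclusion

On token sequences, multiplicative depth yields new functions only when their outputs carry at least linearly many bits, for infinitely many lengths. With a further logarithmic factor, the whole depth hierarchy appears, and deciding how much of it a network needs becomes impossible.

Our results leave that logarithmic factor open. Every one-layer network with rational weights has precision $O(T)$. We do not know whether every deep network of precision $O(T)$ is equivalent to one layer. A positive answer would turn Theorem 1 into an exact characterization.

## References

- M. Benedikt, T. Duff, A. Sharad, J. Worrell. Polynomial automata: Zeroness and applications. *LICS*, 2017.
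- E. Bombieri, J. Pila. The number of integral points on arcs and ovals. *Duke Math. J.*, 1989.
- M. Cadilhac, F. Mazowiecki, C. Paperman, M. Pilipczuk, G. Sénizergues. On polynomial recursive sequences. *ICALP*, 2020.
- C. Dufourd, A. Finkel, P. Schnoebelen. Reset nets between decidability and undecidability. *ICALP*, 1998.
- R. R. Hall. On pseudo-polynomials. *Mathematika*, 1971.
- J. Hartmanis. On the succinctness of different representations of languages. *SIAM J. Comput.*, 1980.
- D. R. Heath-Brown. The density of rational points on curves and surfaces. *Ann. of Math.*, 2002.
- G. Heo, T. Ngotiaoco, K. Irie, S. J. Gershman, B. L. Sabatini. Why depth matters in parallelizable sequence models: A Lie algebraic view. arXiv:2603.05573, 2026.
- E. Hrushovski, J. Ouaknine, A. Pouly, J. Worrell. On strongest algebraic program invariants. *J. ACM*, 2023.
- Y. Levine, O. Sharir, A. Ziv, A. Shashua. On the long-term memory of deep recurrent networks. arXiv:1710.09431, 2018.
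- M. Lizaire, M. Rizvi-Martel, É. Dupuis, G. Rabusseau. On the role of depth in the expressivity of RNNs. *AISTATS*, 2026. arXiv:2604.02201.
- W. Merrill, H. Jiang, Y. Li, A. Lin, A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.
- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- J.-É. Pin, P. V. Silva. A noncommutative extension of Mahler's theorem on interpolation series. *European J. Combin.*, 2014.
- B. Poonen. $p$-adic interpolation of iterates. *Bull. London Math. Soc.*, 2014.
- G. Rabusseau, T. Li, D. Precup. Connecting weighted automata and recurrent neural networks through spectral learning. *AISTATS*, 2019.
- I. Z. Ruzsa. On congruence-preserving functions. *Mat. Lapok*, 1971.
- P. Salberger. Counting rational points on projective varieties. *Proc. London Math. Soc.*, 2023.
- A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
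- G. Weiss, Y. Goldberg, E. Yahav. On the practical computational power of finite precision RNNs for language recognition. *ACL*, 2018.
- N. Zubić, Q. Li, Y. Wang, D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.

---

# Supplementary Materials

## A Proofs of Theoretical Results

### A.1 Preliminaries for Proofs

Besides Hilbert's basis theorem, we use the following classical facts.

- A quotient of a finitely generated $\mathbb Q$-algebra by a maximal ideal is a finite extension of $\mathbb Q$ (the Nullstellensatz).
- The first-order theory of the real field is decidable. Every subset of $\mathbb R$ definable in that field with real parameters is a finite union of points and intervals (Tarski, 1951).
- Summing over primes, $\sum_{p\le x}(\ln p)/p=\ln x+O(1)$ and $\sum_{p\le x}\ln p=O(x)$ (Mertens and Chebyshev).
- Halting is undecidable for deterministic two-counter machines started with zero counters (Minsky, 1967). An instruction either increments a counter, or tests it for zero and decrements it if it is nonzero, or halts.

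**Lemma 1 (Growth).** *In a linear 2RNN started from any state, $\|\mathbf h_t^{(l)}\|_\infty\le\exp(O(t^l))$.*

*Proof.* Put $H_l(t)=\max(1,\|\mathbf h^{(l)}_t\|_\infty)$. Then $H_0(t)=1$ and $H_l(t)\le c\,H_l(t-1)H_{l-1}(t)$ for a constant $c$. Take logarithms, sum over $t$, and use induction on $l$. ∎

**Lemma 2 (Realization up to length $T$).** *If the matrix $\mathbf H=(f(uv))_{|u|,|v|\le T}$ has rank $r\ge1$, then a weighted automaton with $r$ states agrees with $f$ on all words of length at most $T$.*

*Proof.* Choose basis rows $u_1,\dots,u_r$ greedily in order of length. Every row $u$ is then a combination of basis rows of length at most $|u|$. For $|u_i|<T$, let column $i$ of $\mathbf A_a$ express row $u_ia$ in this basis. Set the other columns to zero. Let the initial vector express the row of the empty word.

By induction on $|w|\le T$, the state $\boldsymbol\gamma$ after reading $w$ is supported on indices with $|u_i|\le|w|$ and satisfies

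$$
\sum_i\gamma_i f(u_iv)=f(wv)\qquad\text{whenever }|v|\le T-|w|.
$$

For the inductive step, apply this identity to $av$ and expand each row $u_ia$. The readout $(f(u_i))_i$ now gives $f(w)$. ∎

**Lemma 3 (Fixed size is decidable).** *Given $n$, $\ell$ and a linear 2RNN with rational weights computing $f$, it is decidable whether $f\in\mathcal H(n,\ell)$.*

*Proof.* We use the ideal chain argument of Benedikt et al. (2017), with parameters. Run the given network beside an unknown network with $\ell$ layers of $n$ units. Treat the unknown transition and readout weights as extra state coordinates that never change. This gives polynomial maps $G_a$ over $\mathbb Q$ and a polynomial $Q$ for the difference of the two outputs.

Let $I_k$ be the ideal generated by the $Q\circ G_w$ with $|w|\le k$. The ideal $I_{k+1}$ is generated by $Q$ and the polynomials $g\circ G_a$ with $g\in I_k$ and $a\in\Sigma$. Thus the chain is constant from the first $k$ with $I_k=I_{k+1}$. Such a $k$ exists by Hilbert's theorem and can be found with Gröbner bases.

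For every choice of the unknown weights, the networks agree on all words if and only if they agree on words of length at most $k$. The existence of such real weights, including the initial state, is decidable by Tarski's theorem. ∎

### A.2 Proof of Theorem 1

**Reduction to rational weights.** Take the $\mathbb Q$-algebra generated by the weights, and map it to its quotient $E$ by a maximal ideal. Then $E$ is a finite extension of $\mathbb Q$. Each output is a polynomial with integer coefficients in the weights, and the quotient map fixes rational numbers. The resulting network over $E$ therefore still computes $f$.

Write each state coordinate in a $\mathbb Q$-basis of $E$ that contains $1$, and read out the coefficient of $1$. This gives a polynomial RNN over $\mathbb Q$ computing $f$.

We may thus assume that all weights lie in $R=\mathbb Z[1/D]$ for an integer $D\ge1$. Fix a prime $q\ge3$ that does not divide $D$.

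**Shortening words.** Write $u\sim v$ if $F_u$ and $F_v$ induce the same map on the finite set $(R/q^2R)^d$. This relation is compatible with concatenation and has a finite number $K$ of classes.

A word $u$ of length $K$ has two equivalent prefixes. Deleting the letters between them gives a word $\bar u\sim u$ with $|\bar u|<K$. Fix such a $\bar u$ for each $u\in\Sigma^K$, and put

$$
\delta_u=u-\bar u.
$$

Here we work with formal linear combinations of words, multiplied by concatenation, and we extend $f$ to them linearly.

**Lemma 4 (Divisibility).** *For all $u_1,\dots,u_m\in\Sigma^K$ and $v\in\Sigma^*$,*

$$
f(\delta_{u_1}\cdots\delta_{u_m}v)\in q^mR.
$$

*Proof.* With $X$ and $Y$ denoting $d$-tuples of variables, define the $R$-module

$$
\mathcal M=\{\phi\in\mathbb Q[X]:\ \phi(z+qY)\in R[Y]\text{ for every }z\in R^d\}.
$$

It contains $P$, and $\phi(\mathbf h_0)\in R$ for every $\phi\in\mathcal M$. Put $S_w\phi=\phi\circ F_w$. Then $S_{uv}=S_uS_v$ and $f(w)=(S_wP)(\mathbf h_0)$. It suffices to prove

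$$
S_u\mathcal M\subseteq\mathcal M,\qquad\text{and}\qquad (S_u-S_v)\mathcal M\subseteq q\mathcal M\ \text{ if }u\sim v. \tag{1}
$$

Fix $\phi\in\mathcal M$ and $z\in R^d$. Write $F_u(z+qY)=F_u(z)+qG(Y)$ with $G\in R[Y]^d$. Put $\psi(Y)=\phi(F_u(z)+qY)$, which lies in $R[Y]$. Then

$$
(S_u\phi)(z+qY)=\psi(G(Y))\in R[Y],
$$

which proves the first inclusion.

For any polynomial map $F$ over $R$, expanding to first order gives the coefficientwise congruence

$$
F(z+qY)\equiv F(z)+\sum_{i=1}^d\big(F(z+q\mathbf e_i)-F(z)\big)Y_i\pmod{q^2},
$$

where the $\mathbf e_i$ are the standard basis vectors. If $u\sim v$, the right-hand sides for $F_u$ and $F_v$ agree modulo $q^2$. Hence $F_v(z+qY)=F_u(z)+q(G+qG')$ for some $G'\in R[Y]^d$. It follows that

$$
(S_u\phi-S_v\phi)(z+qY)=\psi(G)-\psi(G+qG')\in qR[Y].
$$

Since $z$ was arbitrary, $(S_u\phi-S_v\phi)/q\in\mathcal M$. This proves (1). ∎

**High differences vanish.** Call $x=\delta_{u_1}\cdots\delta_{u_m}v$, with $|v|<K$, a *term of level $m$*. It is a signed sum of $2^m$ words, each of length less than $K(m+1)$. Let $b_m=\lceil\operatorname{prec}_f(K(m+1))\rceil$, so that $b_m=o(m)$.

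The value of $f$ on each of these words lies in $R$, and its absolute value and denominator are at most $2^{b_m}$. Each prime in the denominator divides $D$ and has exponent at most $b_m$. So the denominator divides $D^{b_m}$.

Consequently $D^{b_m}f(x)$ is an integer, and

$$
|D^{b_m}f(x)|\le2^m(2D)^{b_m}.
$$

By Lemma 4 and $q\nmid D$, this integer is divisible by $q^m\ge3^m$. Since $b_m=o(m)$, there is an $m_0\ge1$ such that $f$ vanishes on every term of level at least $m_0$.

**The one-layer network.** Let $x=\delta_{u_1}\cdots\delta_{u_m}v$ be a term and $a$ a letter. If $|va|<K$, then $xa$ is a term of level $m$. If $|va|=K$, then

$$
xa=\delta_{u_1}\cdots\delta_{u_m}\overline{va}\;+\;\delta_{u_1}\cdots\delta_{u_m}\delta_{va}, \tag{2}
$$

a sum of one term of level $m$ and one of level $m+1$.

Starting from the empty word, these rules expand any word $w$ into a sum of terms, one letter at a time. Levels never decrease. A term that reaches level $m_0$ can therefore be discarded, because $f$ vanishes on all terms derived from it.

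Take the finitely many terms of level less than $m_0$ as states. Use the rules above as transitions, start from the empty word, and give state $x$ the readout weight $f(x)$. This weighted automaton computes $f$.

Finally, a surviving summand in the expansion of a word of length $T$ is determined by the steps at which its level rose. There are at most $\sum_{j<m_0}\binom Tj$ such summands. Thus $f(w)$ is a sum of polynomially many elements of a fixed finite set of rationals, and $\operatorname{prec}_f(T)=O(\log T)$. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Let $R=\mathbb Z[1/2]$, and let $r$ be the rank of the matrix $\mathbf H$ in Lemma 2. The case $r=0$ is trivial. Otherwise it suffices to bound $r$.

The entries of $2^b\mathbf H$ are integers of absolute value at most $4^b$. Let $\Delta$ be a nonzero $r\times r$ minor of $2^b\mathbf H$. Hadamard's inequality gives

$$
|\Delta|\le r^{r/2}4^{br}. \tag{3}
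$$

After a prefix $u$, let $\mathbf s(u)\in R^N$ be the joint state of the lower layers. Let $y_1(u),\dots,y_n(u)\in R$ be the state of the top layer, and put $y_0(u)=1$. The top layer is affine in its own state and does not affect the others. Hence

$$
f(uv)=\sum_{i=0}^n y_i(u)\,P_{v,i}(\mathbf s(u))
$$

for polynomials $P_{v,i}$ over $R$.

Fix an odd prime $p$. Write $\mathbf s(u)=z_u+p\eta_u$, with $z_u\in\{0,\dots,p-1\}^N$ and $\eta_u\in R^N$. Expanding around $z_u$ gives

$$
f(uv)=\sum_{(i,z,\alpha)}\Big(\mathbf 1[z=z_u]\,y_i(u)\,\eta_u^{\alpha}\Big)\;p^{|\alpha|}\;c_{i,z,\alpha,v},\qquad c_{i,z,\alpha,v}\in R.
$$

Here $\alpha$ ranges over finitely many multi-indices in $\mathbb N^N$, and $|\alpha|$ is the sum of its entries. This factors $\mathbf H$ as $\mathbf X\,\operatorname{diag}(p^{|\alpha|})\,\mathbf Y$, with $\mathbf X$ and $\mathbf Y$ over $R$.

Set

$$
\rho=\Big(\frac r{2(n+1)}\Big)^{1/N},\qquad k_p=\lfloor\rho/p\rfloor.
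$$

At most $(n+1)p^Nk_p^N\le r/2$ indices $(i,z,\alpha)$ have $|\alpha|<k_p$. So the sum of $|\alpha|$ over any $r$ distinct indices is at least $rk_p/2$. By the Cauchy–Binet formula, the exponent of $p$ in $\Delta$ is at least $rk_p/2$.

This holds for every odd prime. Comparing with (3) gives

$$
\sum_{p\text{ odd}}\lfloor\rho/p\rfloor\ln p\le\ln r+4b\ln2\le N\ln\rho+6b\ln2.
$$

For $\rho\ge1$, the estimates of Mertens and Chebyshev bound the left side below by $\rho\ln\rho-c\rho$, where $c>0$ is absolute. If $\rho\ge\max(4N,e^{4c})$, we obtain $\rho\ln\rho\le12b\ln2$, so $\rho=O(b/\log b)$. In all cases $\rho=O(N+b/\log b)$. Since $r=2(n+1)\rho^N$, part (i) follows.

**Lower bound.** The first layer holds counters $(c_1,\dots,c_N)$, initially all equal to $1$. The letter $\mathtt a$ increments $c_1$, the letter $\mathtt r$ rotates the counters to $(c_2,\dots,c_N,c_1)$, and the letter $\mathtt i$ leaves them unchanged. The second layer starts at $1$ and is multiplied by the new value of $c_1$ at each step.

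For $\alpha,\beta\in[m]^N$, put

$$
u_\alpha=\mathtt a^{\alpha_1-1}\mathtt r\cdots\mathtt a^{\alpha_N-1}\mathtt r,\qquad v_\beta=\mathtt i^{\beta_1-1}\mathtt r\cdots\mathtt i^{\beta_N-1}\mathtt r.
$$

After $u_\alpha$ the counters equal $\alpha$, and

$$
f(u_\alpha v_\beta)=f(u_\alpha)\prod_{j=1}^N\alpha_j^{\beta_j},\qquad f(u_\alpha)\ge1.
$$

Up to nonzero row factors, this matrix is a Kronecker power of an invertible Vandermonde matrix. Its rank is $m^N$. A one-layer network agreeing with $f$ up to length $T=2mN$ therefore has width at least $m^N-1$.

Moreover, $\operatorname{prec}_f(2T)\le2T\log_2(2T+1)$. Choose the largest $m$ for which this bound is at most $b$. For large $b$, we have $m+1>b/(4N\log_2b)$, which proves (ii). ∎

### A.4 Proof of Theorem 3

#### A.4.1 A guarded counter machine

A *guarded machine* has finitely many control states and integer counters that start at zero. Each state has at most one transition for each letter. A transition changes the control state, applies an affine map to the counters, and carries a *guard*. The guard is either the constant $1$ or the value of one counter before the update.

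A word is *legal* if all its transitions exist and all its guards are nonzero. Below, each decrement is guarded by the counter being decremented, and every other transition has guard $1$. Counters thus stay nonnegative on legal words. Choices among several moves are made through binary trees of transitions that leave the counters unchanged, so two letters suffice.

Modify $M$ to increment a third counter before each original instruction. Then $M$ halts if and only if $c_1+c_2+c_3$ is bounded along its run. We build a guarded machine in stages.

**Stage 0.** This stage has the control states of $M$, its three counters, and a budget counter $r_0$. Its moves are as follows.

- An increment of $c_i$ also decrements $r_0$.
- At a test of $c_i$, either branch may be chosen. The nonzero branch decrements $c_i$ and increments $r_0$. The zero branch sets $c_i$ to $0$.
- From any control state of $M$, the machine may *restart*: it sets $r_0$ to $c_1+c_2+c_3+1$, clears the $c_i$, and returns to the initial state.
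- From any control state of $M$, it may move to stage 1.

**Stage $i$, for $i\in[L]$.** This stage has new counters $r_i$ and $r_i'$. It repeats the following moves in any order, and may pass to the next stage between moves.

- (A) Decrement $r_{i-1}$. Then, in a second transition, decrement $r_i$ and increment $r_i'$.
- (B) Set $r_i$ to $r_i'+1$ and clear $r_i'$.

**Final stage.** There is one state and one transition. It is a loop on the letter $\mathtt a$ that decrements $r_L$.

**Lemma 5.**

*(a) If $M$ halts, legal words reach only finitely many configurations.*

*(b) If $M$ does not halt, legal words enter the final stage with arbitrarily large values of $r_L$.*

*(c) Along a legal word of length $T\ge1$, all counters are at most $T$, and $r_L\le9T^{1/2^L}$.*

*Proof.* In stage 0, let $\mu=r_0+c_1+c_2+c_3$. Only a restart can increase $\mu$. Taking a zero branch when the tested counter is positive decreases $\mu$ by at least one. Call this *cheating*.

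Suppose that $M$ halts, and let $S$ be the largest counter sum on its run. We claim that $\mu\le S+1$ throughout stage 0. By induction, it suffices to check restarts. If there has been no cheating since the previous restart or the start, the $c_i$ come from the true run and sum to at most $S$. If there has been cheating, their sum is at most $\mu\le(S+1)-1$. In both cases the new value of $\mu$ is at most $S+1$.

Suppose that $M$ does not halt. From budget $B$, we can follow the true run until the counter sum first equals $B$, and then restart with budget $B+1$. Thus stage 1 can be entered with $r_0$ arbitrarily large.

Now suppose that stage $i\ge1$ is entered with $r_{i-1}=X$. Move (A) preserves $r_i+r_i'$. The first value assigned by (B) is therefore $1$, and each later value exceeds the preceding one by at most one. Assigning $j+1$ requires $j$ moves (A) since the preceding (B). Reaching a value $J$ thus consumes at least $J(J-1)/2$ units of $r_{i-1}$. This amount also suffices, by assigning $1,2,\dots,J$ in turn.

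Hence $r_i+r_i'\le1+\sqrt{2X}$, and $r_i$ can be made arbitrarily large if $X$ can. Induction over the stages proves (a) and (b).

For (c), each transition increases the sum of all counters by at most one. The bound on $r_L$ follows by iterating $1+\sqrt{2X}\le3\sqrt X$, valid for $X\ge1$, from the bound $r_0\le T$. ∎

#### A.4.2 The network

The first layer has one block of coordinates for each control state. The block of the current state holds $1$ followed by the counters. All other blocks are zero. A letter maps each block linearly into the block of its successor state, or discards it if there is no transition.

Two more coordinates are computed linearly from the previous blocks:

- $m_t^{(1)}$ is the guard of the current transition, or $0$ if that transition does not exist.
- $y_t^{(1)}$ equals $m_t^{(1)}$ if the previous control state was final, and $1$ if it was any other control state.

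For $2\le l\le L-1$, layer $l$ has two units:

$$
y^{(l)}_t=y^{(l)}_{t-1}\,y^{(l-1)}_t,\qquad m^{(l)}_t=y^{(l)}_{t-1}\,m^{(l-1)}_t.
$$

Layer $L$ has one unit, which is the output:

$$
z_t=z_{t-1}\,m_t^{(L-1)}.
$$

All the units $y$, $m$ and $z$ start at $1$. This is a linear 2RNN of depth $L$ with weights in $\{-1,0,1\}$. Let $f_M$ be its function.

At the first illegal step, $m^{(1)}_t=0$, so every $m_t^{(l)}$ is zero. Thus $f_M$ vanishes on illegal words. Along a legal word, up to its entry into the final stage, all $y^{(l)}_t$ equal $1$ and $z_t$ is the product of the guards.

To describe the final stage, define polynomials in $x$ by

$$
Y_1(k;x)=x-k+1,\qquad Y_l(k;x)=\prod_{j=1}^kY_{l-1}(j;x).
$$

Induction on $l$ gives

$$
Y_L(k;x)=\prod_{j=1}^k(x-j+1)^{\binom{k-j+L-2}{L-2}}. \tag{4}
$$

Let $u$ be a legal word whose last letter enters the final stage with $r_L=\nu$. After $k\ge1$ further letters $\mathtt a$, we have $y^{(l)}=m^{(l)}=Y_l(k;\nu)$ for all $l<L$. Therefore

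$$
f_M(u\mathtt a^k)=f_M(u)\,Y_L(k;\nu)\quad\text{for all }k\ge0,\qquad f_M(u)\ne0. \tag{5}
$$

For $k>\nu$, both sides of the identity are zero.

**Precision.** By Lemma 5(c), a product of guards along a legal word of length $T$ is at most $T^T$. For $1\le k\le\nu$, the recursion for $Y_l$ gives

$$
\log Y_L(k;\nu)\le k^{L-1}\log\nu=O(T\log T),
$$

because $\nu\le9T^{1/2^L}$. Since $f_M$ is integer-valued, its precision is $O(T\log T)$.

#### A.4.3 The depth of $f_M$

**If $M$ halts.** By Lemma 5(a), the counters are bounded on legal words, and so is the length of the final countdown. The joint state of layers $1,\dots,L-1$ therefore takes finitely many values on legal words.

Use these values as the states of a weighted automaton. Give each legal transition the weight $m_t^{(L-1)}$, omit the illegal transitions, and give every state readout weight $1$. This automaton computes $f_M$, so the depth is $1$.

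**If $M$ does not halt.** Suppose that a network of depth $L-1$ with real weights computes $f_M$. Let $F$ be the polynomial map by which $\mathtt a$ acts on its joint state, and let $P$ be its readout. Define

$$
Z=\big\{(\mathbf s,\lambda,x):\ P(F^k(\mathbf s))=\lambda\,Y_L(k;x)\text{ for all }k\ge0\big\}.
$$

By Hilbert's basis theorem, finitely many of these polynomial equations define $Z$. By Tarski's theorem, the set

$$
\{x\in\mathbb R:\ (\mathbf s,\lambda,x)\in Z\text{ for some }\mathbf s\text{ and some }\lambda\neq0\}
$$

is a finite union of points and intervals. By (5) and Lemma 5(b), it contains infinitely many integers. It therefore contains a non-integer $x$. Fix this $x$ and corresponding $\mathbf s$ and $\lambda\ne0$.

No factor in (4) vanishes. At most two values of $j$ have $|x-j+1|<1$, and they contribute at least $-O(k^{L-2})$ to $\log|Y_L(k;x)|$. For large $k$, each $j\in[k/4,k/2]$ contributes $\Omega(k^{L-2}\log k)$. All other contributions are nonnegative. Hence

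$$
\log|P(F^k(\mathbf s))|=\Omega(k^{L-1}\log k).
$$

Lemma 1, applied from the state $\mathbf s$, bounds the same quantity by $O(k^{L-1})$. This contradiction excludes depth $L-1$, and hence every smaller depth. So $f_M$ has depth $L$. ∎

### A.5 Proof of Corollary 1

For (a), apply Theorem 3 to a machine that does not halt. Part (b) follows from the undecidability of halting.

Suppose that (c) fails for some computable $\varphi$. Then there is an $n_0$ such that, for $n\ge n_0$, every function of depth $1$ computed by a network as in (c) belongs to $\mathcal H(\varphi(n),L-1)$.

Given $M$, build the network of Theorem 3 and pad it with zero units to a width $n\ge n_0$. Then $M$ halts if and only if $f_M\in\mathcal H(\varphi(n),L-1)$. Lemma 3 decides this condition, a contradiction. ∎

### A.6 Proof of Corollary 2

Use the alphabet $\{\mathtt a,\mathtt b,\#\}$. Let $c_t$ be the number of $\mathtt a$'s minus the number of $\mathtt b$'s among the first $t$ letters. Let $\mathcal E$ be the language of words in which some position $t$ carries $\#$ and has $c_t=0$.

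**With ReLU in depth.** The integer $y_t=2c_t+1-\mathbf 1[a_t=\#]$ is zero exactly at such positions. A linear recurrent layer maintains $c_t$, $y_t-1$, $y_t$ and $y_t+1$. A second layer accumulates

$$
\operatorname{ReLU}(y_t+1)-2\operatorname{ReLU}(y_t)+\operatorname{ReLU}(y_t-1)=\mathbf 1[y_t=0].
$$

This network recognizes $\mathcal E$ with integer states of size $O(T)$.

**With a linear 2RNN.** Each letter acts affinely on $(c_t,c_t^2)$. Two layers can therefore compute $1-\prod_{t:\,a_t=\#}c_t^2$. This integer has $O(T\log T)$ bits and is positive exactly on $\mathcal E$.

**Impossibility at sublinear precision.** Suppose that a polynomial RNN of precision $o(T)$ recognizes $\mathcal E$. By Theorem 1, its function $f$ is computed by a weighted automaton with some number $r$ of states.

The state vectors after $\mathtt a,\dots,\mathtt a^{r+1}$ are linearly dependent. So there are coefficients $\lambda_i$, at least one of them positive, with

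$$
\sum_{i=1}^{r+1}\lambda_if(\mathtt a^iv)=0\qquad\text{for every word }v.
$$

Form $v$ from $\mathtt b^{r+1}$ by inserting $\#$ after the $i$-th letter exactly when $\lambda_i>0$. Then $f(\mathtt a^iv)>0$ if and only if $\lambda_i>0$. Every term of the sum is nonnegative and at least one is positive, a contradiction. ∎
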